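# The Limits of Gaussian Perturbation in Differentially Private Federated Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the DP-FTS-DE algorithm of Dai, Low and Jaillet for *federated Bayesian optimization*, a server averages the agents' $M$-dimensional feature weights, adds Gaussian noise and broadcasts the resulting function. The agents use only its maximizer. We determine how much a private server can gain by publishing a maximizer directly. The regret caused by Gaussian perturbation is proportional to the *Gaussian width* of the features. Under $(\epsilon,\delta)$-*differential privacy* (DP), we construct features and a mechanism that reduce this regret by a factor of $M^{1/4}$, and we prove that no larger gain is possible, both up to logarithmic factors. In this example, maximizing the function is polynomially easier than releasing it. Under *concentrated* DP, in contrast, Gaussian perturbation is minimax optimal up to an absolute constant for every kernel, once the number of agents is polynomial in the domain size. With far fewer agents it loses at most a logarithmic factor, and this loss can occur.

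## 1 Introduction

*Federated Bayesian optimization* (FBO) lets agents with related black-box objectives help one another while their observations stay local [12]. Dai, Low and Jaillet [13] added user-level privacy to this setting through the DP-FTS-DE algorithm. Every agent represents a function by $M$ feature weights. A trusted server clips and averages these vectors, and adds Gaussian noise of standard deviation $\sigma$. With $P$ sub-regions, their analysis charges a regret of order $P\sigma\sqrt M$ to this noise whenever an agent follows the server.

Two properties of this design lead to our question. Firstly, clipping confines every agent to a Euclidean ball, which is the geometry best suited to Gaussian noise. Secondly, all agents share the same features and use the broadcast only to compute its maximizer (line 8 of Algo. 2 in [13]). So the server could publish a single input instead of a function. How much better can that input be?

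In this paper, we show that the answer depends on the notion of privacy. We introduce *cap sampling* (Sec. 3), which selects an input without releasing the function, and we prove lower bounds for all mechanisms and all kernels (Sec. 4). The table gives the largest gain over Gaussian perturbation. Here $N$ is the number of agents, $\mathcal X$ is the domain, and $M_0\triangleq\max\{2,\min\{M,\log|\mathcal X|\}\}$.

| Privacy | Number of agents | Largest gain over all kernels |
|---|---|---|
| $(\epsilon,\delta)$-DP | $N\epsilon\ge M$ | $\tilde\Theta(M^{1/4})$ |
| $\rho$-concentrated DP | $N\sqrt\rho\ge M_0$ | $\Theta(\log M_0)$ |
| $\rho$-concentrated DP | $N\sqrt\rho\ge 10\lvert\mathcal X\rvert^3$ | $\Theta(1)$ |

These results also apply to private linear optimization, where the Gaussian width gives the standard upper bound [24]. To our knowledge, they give the first polynomial improvement of that bound in the dimension, and the first proof that it is tight for every feasible set under concentrated DP.

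## 2 Background

**Features and Gaussian Width.** As in [13], the domain $\mathcal X$ is finite and the features $\phi(x)\in\mathbb R^M$ satisfy $\|\phi(x)\|\le1$, where $\|\cdot\|$ is the Euclidean norm. Every kernel $k\le 1$ on $\mathcal X$ has the form $k(x,x')=\phi(x)^\top\phi(x')$. With $g\sim\mathcal N(0,I)$, define the *width* and the *diameter* by

$$w\triangleq\mathbb E\max_x\phi(x)^\top g,\qquad \Delta\triangleq\max_{x,x'}\|\phi(x)-\phi(x')\|.$$

We assume $\Delta>0$. Standard Gaussian estimates give

$$\Delta/\sqrt{2\pi}\le w\le\Delta\min\{\sqrt M,\sqrt{2\log|\mathcal X|}\}.\tag{1}$$

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $\Lambda\triangleq\log(M/\delta)$.

**The Server's Problem.** Agent $n\in[N]$ holds a vector $\omega_n$ with $\|\omega_n\|\le S$. A *mechanism* maps these vectors to a random input $\hat x\in\mathcal X$. Its *regret* is the supremum over datasets of

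$$\max_x\bar f(x)-\mathbb E\,\bar f(\hat x),\qquad \bar f(x)\triangleq\frac1N\sum_{n=1}^N\phi(x)^\top\omega_n .$$

The $\omega_n$'s may be the clipped posterior samples of one iteration. They may also represent the agents' objective functions. So our lower bounds hold for every private FBO protocol that publishes a maximizer of the average objective, with any number of rounds and queries.

**Differential Privacy (DP).** Two datasets are *adjacent* if they differ in one agent's vector. Let $\mathbb P,\mathbb P'$ be the output distributions on any adjacent pair.

- A mechanism is $(\epsilon,\delta)$-DP if $\mathbb P(A)\le e^\epsilon\mathbb P'(A)+\delta$ for all events $A$.
- It is $\rho$-*zero-concentrated* DP ($\rho$-zCDP) [9] if the Rényi divergences satisfy $D_\alpha(\mathbb P\|\mathbb P')\le\alpha\rho$ for all $\alpha>1$.

Both pure DP and Gaussian DP, which [13] suggests for future work, imply zCDP. We write $R_{\epsilon,\delta}$ and $R_\rho$ for the smallest regret under the two constraints. We assume $\epsilon,\rho\in(0,1]$ and $\delta\in(0,1)$, and put $N_\rho\triangleq N\sqrt\rho$.

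## 3 Private Maximization at the Server

We firstly recall the server of [13] (Sec. 3.1) and then describe our mechanism (Sec. 3.2).

### 3.1 Gaussian Perturbation

The server keeps each agent independently with probability $q$. For each of the $P$ sub-regions, it forms a weighted sum of the retained vectors and adds $\mathcal N(0,\sigma^2I)$. For $P=1$, the broadcast is $(qN)^{-1}\sum_{n\text{ retained}}\omega_n+\sigma g$.

For $T$ iterations, Proposition 1 of [13] requires $\sigma$ to be of order at least $S\sqrt{T\log(1/\delta)}/(N\epsilon)$. We compare with the most favorable case, $T=1$. Under $\rho$-zCDP, one can take $q=P=1$ and $\sigma=\sqrt2S/N_\rho$.

### 3.2 Cap Sampling

Suppose that the features are random points on the unit sphere. Fix $t>0$ and let $\kappa\triangleq t/\sqrt M$. We choose the number of points so that every *cap* $\{x:\phi(x)^\top u\ge\kappa\}$, where $\|u\|=1$, contains about $M^3/\delta$ of them. The cap around the direction of the data contains the maximizer. The exponential mechanism [19], restricted to this cap, would pay only for the logarithm of its size.

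However, the cap depends on the data. We therefore soften its boundary using

$$\pi_u(x)\triangleq\exp\big(-3M\kappa\,(\kappa-\phi(x)^\top u)_+\big).$$

Most points near the cap have a coordinate of order $M^{-1/2}$ in any fixed direction orthogonal to $u$. As a result, rotating $u$ by much less than $1/t$ barely changes their weights. To keep the rotation this small, steps 2 and 3 below move the data away from the origin.

> **Algorithm 1: Cap sampling**
>
> 1. Set $s=S^{-1}\sum_n\omega_n$ and $a=200\,t\sqrt\Lambda/\epsilon$.
> 2. Let $\varsigma$ be the sign of $s_M+\mathrm{Laplace}(4/\epsilon)$.
> 3. Set $y=(s_1,\dots,s_{M-1},\ \varsigma\max\{\varsigma s_M,a\})$ and $u=y/\|y\|$.
> 4. Output $x$ with probability proportional to $\pi_u(x)\exp(\epsilon\,\phi(x)^\top y/32)$.

## 4 Theoretical Analysis

We begin with the regret of Gaussian perturbation, which serves as our benchmark. All proofs are in App. A.

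**Proposition 1 (Gaussian Perturbation).**

*(a) For any $P$, maximizing the noisy broadcast instead of the noiseless one loses at most $\sigma(w+\sqrt{2\log P})$ in expectation.*

*(b) Let $P=1$ and $\sigma\le S/(6\sqrt M)$. For every $q$, every rule that selects an input from the broadcast has regret at least $\sigma w/4$.*

Part (a) is a standard width bound (cf. [24]). It replaces $P\sqrt M$ by $w+\sqrt{2\log P}$. Part (b) shows that neither subsampling nor post-processing removes the factor $w$. So the benchmark under $(\epsilon,\delta)$-DP is

$$R_{\rm G}\triangleq Sw\sqrt{\log(1/\delta)}/(N\epsilon).$$

**Theorem 1 (Privacy and Utility of Cap Sampling).** *Let $M\ge C$ and $\Lambda\le t^2\le M/4$. There exist unit-norm features in $\mathbb R^M$ with $t/2\le w\le4t$ and $\Delta\ge1$ such that, for all $N$ and $\epsilon$, Algo. 1 is $(\epsilon,\delta)$-DP and has regret at most*

$$\frac{CS}{N\epsilon}\Big(\Lambda+t^2\sqrt{\Lambda/M}\Big).$$

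**Theorem 2 (Lower Bound for Approximate DP).** *Let $\delta\le\epsilon/(6\sqrt M)$ and $N\epsilon\ge M_0$. For every feature map,*

$$R_{\epsilon,\delta}\ge\frac{cS}{N\epsilon}\max\Big\{\Delta,\frac{w^2}{\Delta\sqrt M}\Big\}\ge\frac{cS}{N\epsilon}\cdot\frac{w}{M^{1/4}}.$$

These two bounds match up to a factor of $\Lambda$ for every width covered by Theorem 1. In particular, the width can grow to $M^{1/4}$ with essentially no effect on the regret. Choosing $t=(M\Lambda)^{1/4}$ gives the largest gain.

**Corollary 1 (Largest Gain).** *Let $M\ge C$, $\delta\le\epsilon/(6\sqrt M)$, $\Lambda\le M/16$ and $N\epsilon\ge M$. Then*

$$c\,(M/\Lambda)^{1/4}\le\sup_{\mathcal X,\phi}\ \frac{R_{\rm G}}{R_{\epsilon,\delta}}\le CM^{1/4}\sqrt\Lambda .$$

*The features that give the first inequality have $R_{\epsilon,\delta}\le CS\Lambda/(N\epsilon)$. For the same features, every $(\epsilon,\delta)$-DP release $\hat f$ of the function has $\mathbb E\|\hat f-\bar f\|_\infty\ge cS(M\Lambda)^{1/4}/(N\epsilon)$ on some dataset.*

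The corollary covers the choice $\delta=N^{-1.1}$ of [13] whenever $M/\epsilon\le N\le e^{cM}$. The gain also occurs with normalized random Fourier features of the squared exponential kernel, on a finite domain chosen after the features are drawn (App. A.4).

Our next result shows that this gain relies on approximate DP.

**Theorem 3 (Lower Bound for Concentrated DP).** *For every feature map, $R_\rho\le\sqrt2\,Sw/N_\rho$. Moreover:*

*(a) If $N_\rho\ge10|\mathcal X|^3$, then $R_\rho\ge cSw/N_\rho$.*

*(b) If $N_\rho\ge M_0$, then $R_\rho\ge cSw/(N_\rho\log M_0)$.*

Part (a) determines the **privacy-utility trade-off** of every kernel up to a constant that depends on neither the kernel nor $M$. The mechanism may be biased, and it may inspect the individual vectors. Its requirement of many agents is necessary, as is the logarithm in part (b).

**Proposition 2 (Sharpness).** *Let $N_\rho\ge2$ and $m=\lceil\log_2N_\rho\rceil+1$. Let $J\ge1$ be an integer with $2\cdot4^Jm\le N_\rho$. There exist features with $\log_2|\mathcal X|\le2\cdot4^Jm$ and $w\ge cJ$ for which $R_\rho\le CS/N_\rho$. For these features, every rule applied to the $\rho$-zCDP Gaussian broadcast of Sec. 3.1 has regret at least $cSJ/N_\rho$.*

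Taking $J$ as large as possible gives $N_\rho\ge M_0$ and $J\ge c\log M_0$, so part (b) is tight. Taking $J$ large but fixed gives $N_\rho\ge|\mathcal X|^{c4^{-J}}$. Hence the condition in part (a) cannot be weakened to $N_\rho\ge|\mathcal X|^{o(1)}$.

## 5 Related Works

Private Bayesian optimization was introduced in [18], and Gaussian process noise was used to release functions in [15]. The work of [16] proves user-level lower bounds for federated linear contextual bandits in terms of the dimension, without addressing individual kernels.

The closest work is that of Talwar, Thakurta and Zhang [24], which bounds the error of private optimization from above by the Gaussian width. A matching lower bound is known for the Euclidean ball [3]. For query release with Euclidean error, [17] and [7] derive lower bounds from the width and the packing numbers of the *data* domain. The work of [20] shows that Gaussian noise is nearly optimal among *unbiased* mean estimators. Theorem 3(a) instead concerns maximization, covers all mechanisms, and loses no logarithm.

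Recently, Asi et al. [2] have separated Gaussian aggregation from central DP for selection with coordinate-wise bounded scores. There, the exponential mechanism already achieves the gain. Theorem 3 rules this out for Euclidean clipping. Earlier approximate-DP selection methods exploit sparse scores [4] or a small number of near-maximizers [11]. For orthonormal features, any gain from removing the width is only $O(\sqrt{\log M})$.

Our proofs use several existing ideas. Spherical caps [6] and random codebooks [14, 21] have been used to design and compress local randomizers. Theorem 2 is a tracing argument in the style of [3, 10]. The random padding in the proof of Theorem 3(a) is related to the reduction to oblivious mechanisms in [5].

## 6 Conclusion and Future Works

We have shown that the server step of DP-FTS-DE can be improved by a factor of $\tilde\Theta(M^{1/4})$ under approximate DP, and by no more. Under concentrated DP with many agents, Gaussian perturbation is optimal up to a constant for every kernel.

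A limitation is that our lower bounds concern the shared recommendation. They do not bound the cumulative regret of an agent that can fall back on its own Thompson sampling. Another is that our extremal domain is very large, and Algo. 1 enumerates it. Future works include characterizing $R_{\epsilon,\delta}$ for each individual kernel and obtaining the same gain on a structured domain with an efficient sampler.

## A Proof of Theoretical Results

### A.1 Definitions and Supporting Results

By scaling, we take $S=1$. Define $H(s)\triangleq\max_x\phi(x)^\top s$, and note that $0\le H(s)-\phi(x)^\top s\le\Delta\|s\|$. A mechanism with regret $r$ satisfies $\mathbb E[H(s)-\phi(\hat x)^\top s]\le Nr$ on every dataset with sum $s$.

We use four published results.

**(F1) Group privacy** [9]. If two datasets differ in $\ell$ agents, then $\rho$-zCDP gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le\ell^2\rho$. Iterating the definition of $(\epsilon,\delta)$-DP gives $\mathbb P(A)\le e\,\mathbb P'(A)+e\delta/\epsilon$ whenever $\ell\le1/\epsilon$.

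**(F2) Transportation inequality** [22]. For the standard Gaussian measure $\gamma$ and any probability measure $\nu$, the Wasserstein distance satisfies $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$. In particular, $\mathbb E\|\mathbb E[g|Y]\|^2\le2I(g;Y)$ for any $Y$.

**(F3) Majorizing measure theorem** [23]. There are sets $T_j\subset\phi(\mathcal X)$ with $|T_0|=1$ and $|T_j|\le2^{2^j}$ such that $\sum_{j\ge0}2^{j/2}\operatorname{dist}(\phi(x),T_j)\le Cw$ for every $x$.

**(F4) Relative deviations** [8, Theorem 5.1]. Draw $L$ i.i.d. points from $\mu$, and let $\#A$ count those in $A$. For a class of sets with growth function $\mathbb S$, put $K=4\log(16\,\mathbb S(2L))$. With probability at least $1/2$, every $A$ in the class satisfies
$$L\mu(A)-\#A\le\sqrt{KL\mu(A)},\qquad \#A-L\mu(A)\le\sqrt{K\,\#A}.$$
By the AM-GM inequality, these imply $(L\mu(A)-K)/2\le\#A\le2L\mu(A)+K$.

**Lemma 1.** *If $N_\rho\ge1$, then $R_\rho\ge c\Delta/N_\rho$. If $N\epsilon\ge1$ and $\delta\le\epsilon/6$, then $R_{\epsilon,\delta}\ge c\Delta/(N\epsilon)$.*

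*Proof.* Let $v$ be the unit direction of a diameter, so that $H(v)+H(-v)=\Delta$. Let $\ell=\lfloor\rho^{-1/2}\rfloor$ in the first case and $\ell=\lfloor1/\epsilon\rfloor$ in the second. Give $\ell$ agents the common vector $v$ or $-v$, and give the others $0$. The two regrets sum to at least $\ell\Delta(1-\mathrm{TV})/N$, where TV is the total variation distance between the outputs. By (F1) and Pinsker's inequality, $\mathrm{TV}\le2^{-1/2}$ in the first case. By (F1), $1-\mathrm{TV}\ge(1-e/6)/e$ in the second. ∎

### A.2 Proof of Proposition 1

(a) Let $\eta(x)$ be the noise at $x$, and let $x^*$ be the noiseless maximizer. The loss is at most $\max_x\eta(x)-\eta(x^*)$, and $\mathbb E\eta(x^*)=0$. On each sub-region, the maximum of $\eta/\sigma$ is a $1$-Lipschitz function of a standard Gaussian vector and has mean at most $w$. By Gaussian concentration, the largest of these $P$ maxima has mean at most $w+\sqrt{2\log P}$.

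(b) Give every agent the vector $\sigma g$, ignoring the norm constraint for now. The broadcast is $\sigma(\chi g+g')$. Here $g'$ is an independent standard Gaussian vector, and $\chi$ is the number of retained agents divided by $qN$, so $\mathbb E\chi=1$.

Reveal $\chi$ to the rule. Given $\chi$, the posterior mean of $g$ has distribution $\mathcal N(0,\frac{\chi^2}{1+\chi^2}I)$. By concavity,
$$\mathbb E\,\phi(\hat x)^\top g\le w\,\mathbb E\frac{\chi}{\sqrt{1+\chi^2}}\le\frac w{\sqrt2}.$$
So the average regret is at least $0.29\sigma w$.

The norm constraint can fail only if $\|g\|>6\sqrt M$, which has probability at most $e^{-25M/2}$. By Cauchy–Schwarz and (1), this event contributes at most $\sigma\Delta\sqrt Me^{-25M/4}\le0.01\sigma w$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Construction of the Features

**Lemma 2.** *Under the assumptions of Theorem 1, there exist unit-norm features with $\log|\mathcal X|\le5t^2$ and a number $m\in[M^3/\delta,2M^3/\delta]$ such that, for all orthogonal unit vectors $u,v$:*

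1. *The last coordinate satisfies $|\phi_M(x)|\le4\kappa$ for all $x$.*
2. *At least $m/3$ inputs satisfy $\phi(x)^\top u\ge\kappa$.*
3. *$\sum_x\pi_u(x)\le113m<|\mathcal X|$.*
4. *$\sum_x\pi_u(x)\,\mathbb 1\{\phi(x)^\top v<-2\sqrt{\Lambda/M}\}\le\delta m/20$.*

*Proof.* Let $\phi$ be uniform on the unit sphere. We use the bound $\mathbb P(\phi^\top u\ge h)\le e^{-Mh^2/2}$ for $h\ge0$ [1]. Note that $t$ is large, because $t^2\ge\log M$.

The density of $\xi=\sqrt M\phi^\top u$ is $\psi(\xi)\propto(1-\xi^2/M)^{(M-3)/2}$, with $\psi(0)\ge1/4$. Its logarithmic derivative is nonnegative for $\xi\le0$ and at least $-2\xi$ on $[0,\sqrt{M/2}]$. Therefore:

- $\psi(\xi)\le\psi(t)e^{2t(t-\xi)}$ for $\xi\le t$;
- $\psi(\xi)\ge e^{-4}\psi(t)$ on $[t,t+1/t]$;
- $\psi(t)\ge e^{-t^2}/4$.

So $p\triangleq\mathbb P(\xi\ge t)$ satisfies $p\ge e^{-4}\psi(t)/t\ge2e^{-2t^2}$. Since $\pi_u=e^{-3t(t-\xi)_+}$,
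$$\mathbb E\,\pi_u\le p+\psi(t)/t\le56p.\tag{2}$$

Given $\xi$, the component of $\phi$ orthogonal to $u$ is uniform on a sphere of radius at most $1$ in dimension $M-1$. So the event $\phi^\top v<-2\sqrt{\Lambda/M}$ has conditional probability at most $e^{-\Lambda}$. Hence
$$\mathbb E\big[\pi_u\mathbb 1\{\phi^\top v<-2\sqrt{\Lambda/M}\}\big]\le56p\,\delta/M.\tag{3}$$

Now draw $L=\lceil M^3/(\delta p)\rceil\le e^{5t^2}$ independent features, and set $m=Lp$. Property 1 fails with probability at most $2Le^{-8t^2}<1/2$.

Apply (F4) to intersections of two half-spaces, for which $\mathbb S(2L)\le(2L+1)^{2M+2}$. This gives $K\le CM^2\le\delta m/100$. Fix a draw on which property 1 and the conclusion of (F4) both hold. Property 2 follows immediately.

For $0<h<1$, the set $\{\pi_u>h\}$ is a half-space. Integrating (F4) over $h$ therefore gives
$$\sum_x\pi_u(x)\mathbb 1_A(\phi(x))\le2L\,\mathbb E[\pi_u\mathbb 1_A]+K$$
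for every half-space $A$. Properties 3 and 4 follow from (2), (3) and $p\le e^{-t^2/2}<1/113$. ∎

#### A.3.2 Main Proof

**Geometry.** Property 2 gives
$$H(s)\ge\kappa\|s\|\quad\text{for all }s.\tag{4}$$
Hence $t/2\le w\le\sqrt{2\log|\mathcal X|}\le4t$. Property 3 with $u=\phi(x)$ shows that some $x'$ has $\phi(x')^\top\phi(x)<\kappa\le1/2$. So $\Delta\ge1$.

**Privacy.** Adjacent datasets have $\|s-s'\|\le2$, so step 2 is $(\epsilon/2,0)$-DP. By composition, it suffices to show that step 4 is $(\epsilon/2,\delta)$-DP for each fixed $\varsigma$.

For fixed $\varsigma$, we have $\|y-y'\|\le2$ and $\|y\|,\|y'\|\ge a$. The vector $au$ is the projection of $y$ onto the ball of radius $a$, so $\|u-u'\|\le\eta\triangleq2/a$. Define
$$Q(x)\triangleq\phi(x)^\top y-\kappa\|y\|,\qquad F(x)\triangleq\pi_u(x)e^{\epsilon Q(x)/32},$$
and define $Q',F'$ in the same way from $y'$. Step 4 samples from $F/F(\mathcal X)$, and $|Q-Q'|\le4$. Since $F\ge1$ on the cap around $u$, property 2 gives $F(\mathcal X)\ge m/3$.

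Write $u'=u\cos\theta+v\sin\theta$, where $v\perp u$ is a unit vector and $\theta\in[0,\pi/2]$. Then $1-\cos\theta\le\eta^2/2$ and $\sin\theta\le\eta$. Moreover,
$$\kappa-\phi^\top u'=(\kappa-\phi^\top u)\cos\theta+\kappa(1-\cos\theta)-\phi^\top v\sin\theta .$$
So whenever $\phi(x)^\top v\ge-2\sqrt{\Lambda/M}$,
$$\log\frac{\pi_u(x)}{\pi_{u'}(x)}\le\frac32t^2\eta^2+6t\eta\sqrt\Lambda\le\frac\epsilon8,\tag{5}$$
where we have used $t\eta=\epsilon/(100\sqrt\Lambda)$.

Let $B\triangleq\{x:F(x)>e^{\epsilon/4}F'(x)\}$. Every $x\in B$ has $\pi_u(x)>e^{\epsilon/8}\pi_{u'}(x)$, which has two consequences. Firstly, by (5), $x$ is counted in property 4. Secondly, $\pi_{u'}(x)<1$, so $Q'(x)<0$ and $Q(x)<4$. Therefore,
$$F(B)\le e^{1/8}\delta m/20\le(\delta/2)F(\mathcal X).$$

Exchanging the two datasets in this argument gives $(1-\delta/2)F'(\mathcal X)\le e^{\epsilon/4}F(\mathcal X)$. For every $A\subset\mathcal X$, it follows that
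$$\mathbb P(A)\le\frac\delta2+\frac{e^{\epsilon/4}F'(A)}{F(\mathcal X)}\le\frac\delta2+\frac{e^{\epsilon/2}\,\mathbb P'(A)}{1-\delta/2}.$$
Multiplying by $1-\delta/2$ yields $\mathbb P(A)\le e^{\epsilon/2}\mathbb P'(A)+\delta$.

**Utility.** The cap is nonempty, so the maximizer of $Q$ has $\pi_u=1$. By property 3, for every $h>0$,
$$\mathbb P\big(\max Q-Q(\hat x)\ge h\big)\le113m\,e^{-\epsilon h/32}.$$
Integrating gives $\mathbb E[H(y)-\phi(\hat x)^\top y]\le C\Lambda/\epsilon$.

It remains to replace $y$ by $s$. If $\varsigma s_M<0$, then $|s_M|$ is at most the magnitude of the Laplace noise. So $\mathbb E|y_M-s_M|\le a+4/\epsilon$. By property 1, the replacement costs at most
$$8\kappa(a+4/\epsilon)\le Ct^2\sqrt{\Lambda/M}/\epsilon.$$
Dividing by $N$ completes the proof. ∎

### A.4 Proof of Theorem 2 and Corollary 1

**Theorem 2.** The second inequality holds because a maximum is at least the geometric mean. Lemma 1 gives the term $\Delta$, and it also gives the other term if $w<12\Delta$.

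Otherwise, let $m=\lfloor(w/12\Delta)^2\rfloor\ge1$ and $\ell=\lfloor1/\epsilon\rfloor$. By (1), $m\le\min\{M,M_0\}$, so $m\ell\le N$. Draw independent uniform unit vectors $v_1,\dots,v_m$. Give each of them to $\ell$ agents, and give the remaining agents $0$.

Choose independent radii $r_j$ such that the $r_jv_j$ are standard Gaussian vectors. The map $(a_j)\mapsto\mathbb EH(\sum_ja_jv_j)$ is convex and even in each coordinate, so it is nondecreasing in each $|a_j|$. Also, $\mathbb E\max_jr_j\le\sqrt M+\sqrt{2\log m}\le3\sqrt M$. Thus
$$\sqrt m\,w=\mathbb EH\Big(\sum_jr_jv_j\Big)\le3\sqrt M\;\mathbb EH\Big(\sum_jv_j\Big).$$

Fix $x_0\in\mathcal X$. Let $\hat x_j$ be the output when group $j$ holds $0$, so that $\hat x_j$ is independent of $v_j$. Apply (F1), conditionally on the data, to the function $x\mapsto((\phi(x)-\phi(x_0))^\top v_j)_+$, which takes values in $[0,\Delta]$. Since $\mathbb Ev_j=0$, we obtain
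$$\mathbb E\,\phi(\hat x)^\top v_j\le e\,\mathbb E\big((\phi(\hat x_j)-\phi(x_0))^\top v_j\big)_++\frac{e\delta\Delta}\epsilon\le\frac{e\Delta}{2\sqrt M}+\frac{e\Delta}{6\sqrt M}\le\frac{2\Delta}{\sqrt M}.$$

So the regret $r$ satisfies
$$Nr\ge\frac{\ell}{\sqrt M}\Big(\frac{\sqrt m\,w}3-2m\Delta\Big)\ge\frac{\ell\sqrt m\,w}{6\sqrt M}\ge\frac{c\,w^2}{\epsilon\Delta\sqrt M}.\qquad∎$$

**Corollary 1.** Theorem 2 gives the upper bound on the ratio. Theorem 1 with $t=(M\Lambda)^{1/4}$ gives $R_{\epsilon,\delta}\le C\Lambda/(N\epsilon)$. This yields the lower bound on the ratio, because $\Lambda\le3\log(1/\delta)$.

Suppose that $\hat f$ has worst-case expected uniform error $\alpha$. Let $\hat\omega$ minimize $\|\hat f-\phi^\top\hat\omega\|_\infty$, and let $\bar\omega$ be the average of the data. By (4) and the triangle inequality, $\mathbb E\|\hat\omega-\bar\omega\|\le2\alpha/\kappa$.

Now use $\hat\omega$ to maximize over a different feature set, the cube $\{\pm M^{-1/2}\}^M$. This is an $(\epsilon,\delta)$-DP mechanism with regret at most $4\alpha/\kappa$. The cube has diameter $2$ and width $\sqrt{2M/\pi}$. So Theorem 2 gives $4\alpha/\kappa\ge c\sqrt M/(N\epsilon)$, that is, $\alpha\ge ct/(N\epsilon)$. ∎

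**Random Fourier features.** Consider the features $(\cos(\nu_j^\top x+b_j))_{j\le M}$ with Gaussian frequencies $\nu_j$, rescaled to unit norm. Almost surely, the first coordinates of the $\nu_j$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the unscaled features are dense in $[-1,1]^M$, so the rescaled ones are dense in the sphere.

Choose inputs whose features lie within $1/(NM)$ of those in Lemma 2, and run Algo. 1 with the features of Lemma 2. Privacy is unchanged, the regret grows by at most $2/N$, and the width changes by at most $M^{-1/2}$.

### A.5 Proof of Theorem 3

The upper bound follows from Proposition 1(a). For the lower bounds, we show that a private output leaves the posterior mean of a Gaussian vector small.

#### A.5.1 Supporting Lemmas

**Lemma 3.** *Let $\theta=\mathbb E[g|\mathcal G]$ for a $\sigma$-field $\mathcal G$, and let $\tau>0$. Suppose that a $\mathcal G$-measurable dataset has sum $\tau\theta$ outside an event $\mathcal B\in\mathcal G$. Run a mechanism with regret $r$ on it, and let $Z=\mathbb E[g|\hat x]$. Then*
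$$Nr/\tau\ge\mathbb EH(\theta)-\mathbb EH(Z)-\Delta\,\mathbb E[\|\theta\|\mathbb 1_{\mathcal B}].$$

*Proof.* Splitting on $\mathcal B$ gives $\mathbb E[H(\theta)-\phi(\hat x)^\top\theta]\le Nr/\tau+\Delta\mathbb E[\|\theta\|\mathbb 1_{\mathcal B}]$. Given $\mathcal G$, the output is independent of $g$. So $\mathbb E\phi(\hat x)^\top\theta=\mathbb E\phi(\hat x)^\top g=\mathbb E\phi(\hat x)^\top Z\le\mathbb EH(Z)$. ∎

**Lemma 4.** *Under $\rho$-zCDP, changing $\ell$ agents changes $\sqrt{\log(1/\mathbb P(A))}$ by at most $\ell\sqrt\rho$, for every event $A$ of positive probability.*

*Proof.* It suffices to treat $\ell=1$. Let $\mathbb P'(A)=e^{-u^2}$. Hölder's inequality gives $\log(1/\mathbb P(A))\ge(1-1/\alpha)u^2-(\alpha-1)\rho$ for all $\alpha>1$. If $u>\sqrt\rho$, the choice $\alpha=u/\sqrt\rho$ makes the right side equal to $(u-\sqrt\rho)^2$. The claim follows by symmetry. ∎

**Lemma 5.** *Let $\lambda\sim\gamma=\mathcal N(0,1)$ and $b>0$, and let $Y$ take finitely many values. Suppose that for every $A$ with $\mathbb P(Y\in A)>0$, the function $u(\lambda)=\sqrt{\log(1/\mathbb P(Y\in A|\lambda))}$ satisfies $|u(\lambda)-u(\lambda')|\le b|\lambda-\lambda'|+2$. Then $\|\mathbb E[\lambda|Y]\|_{L^p}\le C(b\sqrt p+1/b)$ for all $p\ge1$.*

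*Proof.* Fix $A$ and write $\mathbb P(Y\in A)=e^{-u_0^2}$. Let $\nu$ be the distribution of $\lambda$ given $Y\in A$, and let $W=W_2(\nu,\gamma)$. Bayes' rule gives
$$\mathrm{KL}(\nu\|\gamma)=u_0^2-\|u\|_{L^2(\nu)}^2,$$
so $\|u\|_{L^2(\nu)}\le u_0$. Jensen's inequality gives $u_0\le\|u\|_{L^2(\gamma)}$. By (F2) and the triangle inequality under an optimal coupling,
$$W^2\le2\,\mathrm{KL}(\nu\|\gamma)\le4u_0\big(\|u\|_{L^2(\gamma)}-\|u\|_{L^2(\nu)}\big)\le4u_0(bW+2).$$
Hence
$$|\mathbb E[\lambda|Y\in A]|\le W\le4bu_0+\sqrt{8u_0}\le5bu_0+2/b.$$

For $h>0$, take $A$ to be the set on which $\mathbb E[\lambda|Y]>5bh+2/b$. If it has positive probability, the last bound forces $u_0>h$. The lower tail is treated in the same way. So $\mathbb P(|\mathbb E[\lambda|Y]|>5bh+2/b)\le2e^{-h^2}$, and integration gives the claim. ∎

#### A.5.2 Main Proof

Fix a $\rho$-zCDP mechanism with regret $r$.

**Part (a): the dataset.** Take $g$ to be standard Gaussian in the span of the features, which has dimension at most $|\mathcal X|$. Let $V$ contain one unit vector parallel to each nonzero difference of features, so that $|V|\le|\mathcal X|^2/2$. For a constant $b\in(0,1]$ chosen below, and independent $\zeta_v\sim\mathcal N(0,1)$, set
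$$\tau=b/\sqrt\rho,\qquad a_v=\zeta_v/\sqrt\rho,\qquad y=\tau g-\sum_{v\in V}a_vv .$$

Reserve $m=\lfloor N/|\mathcal X|^2\rfloor$ agents for each $v\in V$. The $j$th of them holds
$$\operatorname{sign}(a_v)\min\{1,(|a_v|-j+1)_+\}\,v.$$
At least $N/2$ agents remain. They share $y$ equally if $\|y\|\le N/2$, and otherwise hold $0$.

The sum of the data is $\tau g$ outside the event $\mathcal B$ that $\|y\|>N/2$ or some $|a_v|>m$. We have $\mathbb E\|y\|^2\le|\mathcal X|^2/\rho$ and $m\sqrt\rho\ge5|\mathcal X|$. Therefore,
$$\mathbb P(\mathcal B)\le4|\mathcal X|^2/N_\rho^2+|\mathcal X|^2e^{-12|\mathcal X|^2}\le1/|\mathcal X|.$$
By Cauchy–Schwarz, $\mathbb E[\|g\|\mathbb 1_{\mathcal B}]\le1$. Lemma 3 with $\theta=g$ now gives
$$N_\rho r/b\ge w-\mathbb EH(Z)-\Delta.\tag{6}$$

**Part (a): one direction.** Fix $v\in V$ and let $\lambda=(g^\top v+b\zeta_v)/\sqrt{1+b^2}$. This is the coordinate of the standard Gaussian vector $(g,\zeta)$ along a unit direction. Condition on the orthogonal component, which is independent of $\lambda$.

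Increasing $\lambda$ by $h$ increases $a_v$ by $\tau h/\sqrt{1+b^2}$ and moves $\tau g$ by the same multiple of $v$. So $y$ and all other $a_{v'}$ stay fixed, and at most $\tau|h|+2$ agents change. By Lemma 4, the assumption of Lemma 5 holds conditionally.

Since $g^\top v=\sqrt{1+b^2}\,\lambda-b\zeta_v$ and conditional expectation contracts $L^p$, we obtain
$$\|Z^\top v\|_{L^p}\le C(b\sqrt p+1/b)\qquad\text{for all }v\in V,\ p\ge1.\tag{7}$$

**Part (a): all directions.** Take the sets $T_j$ of (F3), enlarged to $\phi(\mathcal X)$ for large $j$. Let $\phi^{(j)}(x)$ be the point of $T_j$ nearest to $\phi(x)$, and let $d_j(x)=\|\phi^{(j)}(x)-\phi^{(j-1)}(x)\|$. Then $d_j(x)\le\Delta$ and $\sum_{j\ge1}2^{j/2}d_j(x)\le Cw$.

At level $j$, the increments point in at most $4^{2^j}$ directions of $V$. Apply Markov's inequality to (7) with $p=2^j$. For $h\ge8$, except with probability $\sum_{j\ge1}(4/h)^{2^j}\le32/h^2$, all these directions at all levels satisfy
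$$|Z^\top v|\le Ch\,(b2^{j/2}+1/b).$$
Summing the increments, integrating over $h$ and using $\mathbb EZ=0$ gives
$$\mathbb EH(Z)\le C\max_x\sum_{j\ge1}(b2^{j/2}+1/b)\,d_j(x)\le Cbw+C\Delta\,b^{-1}\log(2/b).$$
The last step holds because $1/b\le b2^{j/2}$ for all but $O(\log(2/b))$ levels.

Choose the constant $b$ so that $Cb\le1/2$. Then (6) gives $w\le CN_\rho r+C\Delta$, and Lemma 1 gives $\Delta\le CN_\rho r$. This proves part (a).

**Part (b).** Let $\Gamma(d)$ be the supremum of $\mathbb EH(\theta)$ over all $\theta=\mathbb E[g|\mathcal G]$ with $\mathbb E\|\theta\|^2\le d$, on any probability space. Since $\mathbb E\theta=0$, we have $\Gamma(d)\le\Delta\sqrt d$.

We also have $\Gamma(2M_0)\ge w$. Indeed, $\theta=g$ has second moment $M$. If $x^*$ maximizes $\phi(x)^\top g$, then $\theta=\mathbb E[g|x^*]$ has second moment at most $2\log|\mathcal X|$ by (F2). Both choices satisfy $\mathbb EH(\theta)\ge w$.

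Fix $16\le d\le2M_0$ and a $\theta$ admissible for $\Gamma(d)$, and let $\tau=1/(4\sqrt\rho)$. Let $\lceil\tau\|\theta\|\rceil$ agents share $\tau\theta$ equally, and let the others hold $0$. On the event $\mathcal B=\{\tau\|\theta\|>N\}$, let all agents hold $0$ instead. Then $\mathbb E[\|\theta\|\mathbb 1_{\mathcal B}]\le\tau d/N\le1$.

Comparing with the all-zero dataset, (F1) and data processing give
$$I(g;\hat x)\le\rho\,\mathbb E(\tau\|\theta\|+1)^2\le d/8+2.$$
By (F2), $\mathbb E\|Z\|^2\le d/4+4\le d/2$, so $\mathbb EH(Z)\le\Gamma(d/2)$. Lemmas 3 and 1 now give
$$\Gamma(d)-\Gamma(d/2)\le4N_\rho r+\Delta\le CN_\rho r.$$
Start from $d=2M_0$ and halve $d$ until it falls below $16$. Summing yields $w\le4\Delta+CN_\rho r\log M_0$, and Lemma 1 completes the proof. ∎

### A.6 Proof of Proposition 2

**Features.** Let $m_j=4^jm$. Take a tree of depth $J$ in which every node at depth $j-1$ has $2^{m_j}$ children. There are at most $2^{2m_j}$ nodes at depth $j$. The inputs are the leaves, and the coordinates are indexed by the non-root nodes. A leaf with path $u_1,\dots,u_J$ has the feature
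$$\phi=\sum_jm_j^{-1/2}e_{u_j},\qquad\|\phi\|^2\le1/m.$$
Repeatedly descending to the child with the largest coordinate of $g$ shows that $w\ge cJ$.

**Mechanism.** Let $s$ be the sum of the data and let $\beta=\sqrt{8/\rho}$. For each non-root node $u$, define $E_u(s)\ge0$ by
$$E_u(s)^2=\sum_{u'}2^{-(\operatorname{depth}u'-\operatorname{depth}u)}s_{u'}^2,$$
where $u'$ ranges over $u$ and its descendants. Each $E_u$ is a seminorm, and $\sum_uE_u(s)^2\le2\|s\|^2$. So the vector $(E_u)_u$ has Euclidean sensitivity at most $\sqrt8$. The mechanism has three steps.

1. Add independent $\mathcal N(0,\beta^2)$ noise to every $E_u$. *Mark* a node at depth $j$ if its noisy value exceeds $4\beta\sqrt{m_j}$.
2. Make every marked leaf a candidate. For the root and each marked internal node, add one candidate leaf at or below an unmarked child. If there is no such child, add an arbitrary leaf.
3. Output the candidate that maximizes $\phi(x)^\top(s+\beta g)$.

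Steps 1 and 3 are $\rho/2$-zCDP and $\rho/4$-zCDP, respectively. So the mechanism is $\rho$-zCDP.

**Regret.** Except with probability $\sum_j2\cdot2^{2m_j}e^{-9m_j/2}\le1/N_\rho$, the noise at every node of depth $j$ has magnitude at most $3\beta\sqrt{m_j}$. The exceptional event contributes at most $2/N_\rho$ to the regret.

Outside this event, marked nodes have $E_u\ge\beta$, so there are at most $2N^2/\beta^2=N_\rho^2/4$ of them. In particular, every internal node has an unmarked child. An unmarked node $u$ at depth $j$ has $E_u\le7\beta\sqrt{m_j}$. By Cauchy–Schwarz, every path through it satisfies
$$\Big|\sum_{i\ge j}m_i^{-1/2}s_{u_i}\Big|\le\sqrt{2/m_j}\,E_u\le10\beta .$$

If all nodes on the optimal path are marked, its leaf is a candidate. Otherwise, consider its first unmarked node. The candidate added for that node's parent shares the preceding part of the path, so its score $\phi^\top s$ is within $20\beta$ of the optimum. Step 3 loses at most $\beta\sqrt{2\log(N_\rho^2)/m}\le2\beta$ more in expectation. Hence the regret is at most $22\beta/N+2/N_\rho\le C/N_\rho$.

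**Gaussian perturbation.** This mechanism reveals $s+\beta_0g$ with $\beta_0=\sqrt{2/\rho}$. Choose a uniformly random path and set $s=(\beta_0/2)\sum_j\sqrt{m_j}\,e_{u_j}$. Since $\sum_jm_j\le N_\rho$, we have $\|s\|\le N$, so $s$ is the sum of a valid dataset.

Given $u_1$, let $s'$ be an independent copy of $s$. The likelihood ratio of the observation against pure noise has second moment
$$\mathbb E\,e^{s^\top s'/\beta_0^2}\le e^{m_1/4}\sum_{j\ge1}(e^{1/4}/2)^{m_2+\dots+m_j}\le2e^{m_1/4}.$$
Under pure noise, the output path passes through $u_1$ with probability $2^{-m_1}$. By Cauchy–Schwarz, under the true distribution it does so with probability at most $(2e^{m_1/4}2^{-m_1})^{1/2}\le1/2$, since $m_1\ge8$. Otherwise its score is $0$, whereas $H(s)=\beta_0J/2$. So the regret is at least $\beta_0J/(4N)\ge cJ/N_\rho$. ∎
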